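\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Expec}{\mathsf{E}}
\DeclareMathOperator{\cl}{cl}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbS}{\mathbb{S}}
\newcommand{\mbZ}{\mathbb{Z}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcW}{\mathcal{W}}

\begin{document}

\title[Latent Classes of a Linear Latent Structure]
      {Latent Classes of a Linear Latent Structure:
       How Many Are Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distribution of $J$ categorical variables generated by a
$K$-dimensional linear latent structure (LLS) model can always be
reproduced by $\binom{J+K-1}{K-1}$ latent classes. For $K=2$ half of
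this number, rounded up, is enough. We show that for fixed $K\ge3$ and
large $J$ a fraction greater than $1-2^{3-K}$ of it may be necessary,
even though the classes are allowed to lie outside the supporting
subspace.

For mixing distributions on a simplex the worst-case fraction has a
limit, and leaving the supporting subspace does not change this limit.
The construction also improves the asymptotic lower bound of di~Dio and
Kummer for the truncated moment problem on a cube, in every dimension
greater than one.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Intro}

We study the number of latent classes needed to reproduce a distribution
generated by a linear latent structure (LLS) model. Both kinds of model
describe $J$ categorical variables by a mixture of independent
distributions. A latent class model (LCM) places the mixing distribution
on finitely many points. A $K$-dimensional LLS model lets it be
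arbitrary on a $K$-dimensional linear subspace $Q$.

\citet{KAMT} compare the two and note that an LCM with $r$ classes is an
LLS model of dimension at most $r$. In the other direction they
announce, without proof, a mixing distribution on a line that requires
$J$ classes. For $J\ge3$ there is no such distribution: the correct
number is $\lfloor J/2\rfloor+1$. This follows from Gaussian quadrature,
and a similar fact is familiar for the Rasch model \citep{LCG}. Our
subject is the general question, which we have not found in the
literature: how many classes can an LLS model of dimension $K$ require?

Some bounds are available. The Grade of Membership (GoM) model, whose
mixing distribution lives on a simplex with $K$ vertices, has a
representation with $K^J$ classes \citep{EFJ}. Carath\'eodory's theorem,
used as in the theory of cubature \citep{Tchakaloff}, gives for every
LLS model the much smaller number
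\begin{equation}
\label{eq:D}
D(J,K)=\binom{J+K-1}{K-1}.
\end{equation}
The standard lower bound is the rank of the matrix obtained by splitting
the variables into two halves \citep[cf.][]{Stroud}. It is at most
$D(\lfloor J/2\rfloor,K)$, which is asymptotically the fraction
$2^{1-K}$ of (\ref{eq:D}).

More is known if the classes must lie in $Q$, because the question is
then a truncated moment problem. For that problem on a cube or on the
whole space, \citet{dDK} proved the asymptotic lower bound
$1-(K-1)2^{1-K}$ for the fraction; the planar case is studied by
\citet{RS}. Such lower bounds come from a polynomial that is nonnegative
on the domain. They do not apply to an LCM, whose classes may lie
anywhere, and classes outside $Q$ can indeed reduce the count
(remark~\ref{rm:Saving}). In the language of tensors, we need the
nonnegative rank rather than its symmetric version.

We prove that, for a constant $\gamma_K$, the largest number of classes
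required by a GoM model is $(\gamma_K+o(1))D(J,K)$ as $J\to\infty$,
\emph{whether or not} the classes are confined to $Q$. Moreover,
\[
\gamma_2=\tfrac12,\qquad \tfrac23\le\gamma_3\le\tfrac34,\qquad
\gamma_4\ge\tfrac67,\qquad \gamma_K>1-2^{3-K}.
\]
For arbitrary LLS models the answer lies between this quantity and
$D(J,K)$. Thus the gap between the lower and upper bounds shrinks from a
factor exponentially large in $K$ to a factor exponentially close to~1.

The proof borrows two ideas. Gluing many small examples by means of a
convex piecewise linear function is the patchworking of \citet{Viro};
\citet{BDIM} used it to construct nonnegative polynomials in the plane
with many zeros. Exhibiting entries of a table no two of which can be
served by one class is the fooling set method for nonnegative rank
\citep[see][]{FP}. What is added here is a way to choose the entries so
that patchworking works against unrestricted classes, and a lattice
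construction that is efficient in every dimension.

Section~\ref{sec:Models} fixes the notation. Section~\ref{sec:Fixed}
contains two results valid for every $J$. The constant $\gamma_K$ is
constructed in section~\ref{sec:Outside} and estimated in
section~\ref{sec:Constant}. Section~\ref{sec:Examples} gives numerical
examples, and section~\ref{sec:Discussion} describes what remains open.


\section{LLS models and latent classes}
\label{sec:Models}

Let the variable $X_j$, $j=1,\dots,J$, have $L_j$ possible values. An
independent distribution is a point $\beta=(\beta_{jl})$ of the product
$\mbS^L$ of $J$ probability simplices. A distribution $p=(p_\ell)$ on
response patterns $\ell=(\ell_1,\dots,\ell_J)$ is generated by a
$K$-dimensional LLS model if
\begin{equation}
\label{eq:LLS}
p_\ell=\int\prod_{j=1}^J\beta_{j\ell_j}\,\mu(d\beta),
\end{equation}
where $\mu$ is a probability measure on $Q\cap\mbS^L$ and $\dim Q=K$.
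We speak of a GoM model if $\mu$ is supported by the convex hull of $K$
points of $Q\cap\mbS^L$. Throughout, $d=K-1$.

By a \emph{class} we mean a table $q(\ell)=\prod_j q_j(\ell_j)$ with
nonnegative factors; its weight is included in the factors. For a
nonnegative table $p$, let $\cl(p)$ be the least number of classes with
sum $p$. Let $\cl_Q(p)$ be the least number when the classes must be
multiples of independent distributions from $Q$. The number $\cl(p)$ is
unchanged when $p$ is multiplied entrywise by a strictly positive class.
By compactness, the sets $\{\cl\le r\}$ and $\{\cl_Q\le r\}$ are closed.

The integrand in (\ref{eq:LLS}) is a homogeneous polynomial of degree
$J$ on $Q$. Such polynomials form a space of dimension $D(J,K)$, so
Carath\'eodory's theorem gives
\begin{equation}
\label{eq:Upper}
\cl(p)\le\cl_Q(p)\le D(J,K).
\end{equation}

\begin{remark}
\label{rm:Saving}
The first inequality may be strict, as is known from the theory of
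completely positive matrices \citep{DJL}. Take two variables with five
values, and let $Q$ be given by $\beta_{1l}=\beta_{2l}$. Mix the six
points at which the variables are uniform on $\{i,l\}$, with
$i\in\{1,2\}$ and $l\in\{3,4,5\}$. The zeros of $p$ prevent a class in
$Q$ from covering two of these pairs, so $\cl_Q(p)=6$. But every
$5\times5$ table has $\cl(p)\le5$.
\end{remark}

Our examples are built from repeated measurements. A \emph{design}
$\mcD$ of dimension $K$ consists of a partition of $\{1,\dots,d\}$ into
sets $I_b$ of sizes $d_b$ and, for each $b$, a block of $J_b\ge1$
variables with values in $\{0\}\cup I_b$. Its subspace $Q$ is spanned by
the points of $\mbS^L$ at which the variables of each block have a
common distribution. These points form a product of simplices of total
dimension $d$, so $\dim Q=K$. The design with one block is a GoM model
with $L_j=K$. The design with $d$ blocks has binary variables only.

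Denote by $c(\mcD)$ and $c_Q(\mcD)$ the maxima of $\cl(p)$ and
$\cl_Q(p)$ over all mixing distributions of the design. We call a
sequence of designs of the same dimension \emph{growing} if
$J=\sum_bJ_b\to\infty$ and $\min_bJ_b/\log J\to\infty$.

The \emph{count vector} $\alpha(\ell)\in\mbZ^d$ of a pattern records how
often each of the values $1,\dots,d$ occurs. The set $\mcN$ of all count
vectors has $\prod_b\binom{J_b+d_b}{d_b}$ elements; for one block this
is $D(J,K)$. A \emph{moment function of length $r$} is a sum of $r$
exponentials of real affine functions on $\mbZ^d$:
\[
M(\alpha)=\sum_{i=1}^r w_i\,y_i^\alpha,\qquad
w_i>0,\quad y_i\in(0,\infty)^d .
\]
The zero function has length 0. Taking $y_l=\beta_{jl}/\beta_{j0}$, we
see that the tables $M(\alpha(\ell))$ are exactly the positive multiples
of mixtures of $r$ strictly positive points of $Q\cap\mbS^L$.

For a finite set $P\subset\mbZ^d$, let $\rho(P)$ be the least $r$ such
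that every moment function is, on $P$, a limit of moment functions of
length at most $r$. Then $\rho(\emptyset)=0$, and $1\le\rho(P)\le|P|$
otherwise. Sets related by an invertible affine map have the same
$\rho$. Finite mixtures of strictly positive points are dense in the
model, and $\{\cl_Q\le r\}$ is closed. Hence
\begin{equation}
\label{eq:Rho}
c(\mcD)\le c_Q(\mcD)=\rho(\mcN)\le|\mcN|.
\end{equation}


\section{Bounds for a fixed number of variables}
\label{sec:Fixed}

On a line, the number of classes can be found for every mixing
distribution.

\begin{theorem}
\label{th:Line}
Let $K=2$, let $\mu$ have $s\le\infty$ support points, and let $J'$ be
the number of variables whose distribution is not constant on
$Q\cap\mbS^L$. Then
\[
\cl(p)=\cl_Q(p)=\min\bigl(s,\lfloor J'/2\rfloor+1\bigr).
\]
\end{theorem}

\begin{proof}
Parametrize the segment $Q\cap\mbS^L$ affinely and put
$n=\lfloor J'/2\rfloor$. The integrands in (\ref{eq:LLS}) have degree at
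most $2n+1$. If $s>n+1$, the Gaussian quadrature of $\mu$ reproduces $p$
with $n+1$ points of the segment. This gives the upper bound.

Take two disjoint lists of $n$ nonconstant variables, and choose for
each variable a value whose probability is not constant. Let $f_i$ and
$f'_i$ be the products of the first $i$ such probabilities in the two
lists. Both $(f_0,\dots,f_n)$ and $(f'_0,\dots,f'_n)$ are bases of the
polynomials of degree at most $n$. So the matrix
$\bigl(\int f_if'_k\,d\mu\bigr)$ has the rank of the Hankel matrix of
$\mu$, which is $\min(s,n+1)$. Its entries are marginal probabilities of
$p$, and any class contributes to it a matrix of rank at most one.
\end{proof}

In higher dimensions there is a simple bound, which is about
$\frac12D(J,K)$ once $J$ is large compared with $K^2$. Its last step is
the support argument that \citet{Montufar} applies to unconstrained
tables.

\begin{theorem}
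\label{th:Half}
For the design with one block, $c(\mcD)\ge\frac12\binom{J-1}{K-1}$.
\end{theorem}

\begin{proof}
There are $\binom{J-1}{d}$ nondecreasing patterns that use all of the
values $0,\dots,d$. If two of them differ in one position only, they
differ there by 1. Indeed, suppose that $w_j=i$ and $w'_j\ge i+2$. The
value $i+1$ occurs in $w$ after position $j$, hence also in $w'$, which
is impossible. Sorting the patterns by the parity of their sum, we find
a set $A$ containing at least half of them in which no two differ in
just one position.

For $w\in A$, let $s_1<\dots<s_d$ be the half-integers at which $w$
steps up. Put $y_l=t^{-(s_1+\dots+s_l)}$, where $t>1$. Then
\[
y^{\alpha(\ell)}\prod_j t^{j\ell_j}
 =\prod_j t^{\sum_{i\le\ell_j}(j-s_i)},
\]
and the exponent has its only maximum at $\ell=w$. Normalize this table
to be 1 at $w$, and sum over $w\in A$. The result is a distribution of
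the design multiplied by a strictly positive class. As $t\to\infty$ it
converges to the indicator of $A$. The support of a class is a Cartesian
product, so a class supported in $A$ covers at most one pattern. The
indicator thus needs $|A|$ classes, and by closedness so do our tables
for large $t$.
\end{proof}


\section{Classes outside the supporting subspace}
\label{sec:Outside}

We now show that $c(\mcD)$ and $c_Q(\mcD)$ have the same asymptotics.
The plan is to cut $\mcN$ into cells, to plant a difficult moment
problem in each cell, and to prove that no class can serve two cells.

Fix a nonsingular integer $d\times d$ matrix $T$, and let $\tau$ be its
largest absolute row sum. Fix also a set $E$ of pairs $(i,l)$,
$0\le i<l\le d$, that contains all pairs $(0,l)$. For $\alpha\in\mbR^d$
write $z=T^{-1}\alpha$ and $z_0=0$. A \emph{cell} is a nonempty set of
points $\alpha$ obtained by requiring each difference $z_l-z_i$,
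$(i,l)\in E$, to lie in a prescribed interval $(k,k+1)$, $k\in\mbZ$.
Every cell is a translate, by a vector of $T\mbZ^d$, of exactly one of
the finitely many cells contained in $T(0,1)^d$.

Let $\psi$ be the function that equals $k^2$ at each integer $k$ and is
affine between consecutive integers. Define the convex function
\[
F(\alpha)=\sum_{(i,l)\in E}\psi(z_l-z_i),
\]
and let $\phi_C$ be the affine function that agrees with $F$ on the
cell $C$.

\begin{lemma}
\label{lm:Convex}
\textup{(a)} We have $\phi_C\le F$, with strict inequality on every
other cell.

\textup{(b)} If $a$ and $a'$ lie in different cells, then
$F\bigl(\frac{a+a'}2\bigr)<\frac12\bigl(F(a)+F(a')\bigr)$.

\textup{(c)} For every $\alpha\in\mbR^d$ there is a random vector
$V\in\mbZ^d$ with $\Expec V=\alpha$, $\|V-\alpha\|_\infty\le\tau$ and
$\Expec F(V)=F(\alpha)$.
\end{lemma}

\begin{proof}
On two different cells, some $z_l-z_i$ lies in two different open unit
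intervals, and $\psi$ has a kink between them. This gives (a) and (b).

For (c), let $U$ be uniform on $[0,1)$ and put
$Z_l=\lfloor z_l+U\rfloor$, so that $Z_0=0$. The integer $Z_l-Z_i$ has
mean $z_l-z_i$ and differs from it by less than 1. Thus $\psi$ is affine
on an interval containing its range, and
$\Expec\psi(Z_l-Z_i)=\psi(z_l-z_i)$. Take $V=T(Z_1,\dots,Z_d)$.
\end{proof}

The next lemma transfers convexity from count vectors to patterns. Put
$n_0=2(\tau+d)$. We say that patterns $\ell$ and $\ell'$ are
\emph{crossed} if, for each $l=1,\dots,d$, there are at least $n_0$
positions $j$ with $\ell_j=0$ and $\ell'_j=l$.

\begin{lemma}
\label{lm:Hybrid}
Let $t>1$, and let a class $q$ satisfy $q(w)\le Ht^{F(\alpha(w))}$ for
all patterns $w$. If $\ell$ and $\ell'$ are crossed and
$\bar\alpha=\frac12(\alpha(\ell)+\alpha(\ell'))$, then
\[
\sqrt{q(\ell)\,q(\ell')}\le Ht^{F(\bar\alpha)}.
\]
\end{lemma}

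\begin{proof}
Let $V$ be given by lemma~\ref{lm:Convex}(c) for $\bar\alpha$. We
construct a random pattern $W$ with $\alpha(W)=V$ such that every $W_j$
is uniformly distributed on $\{\ell_j,\ell'_j\}$.

For each $l$, set aside $n_0$ positions with $(\ell_j,\ell'_j)=(0,l)$.
Group the remaining positions with $\ell_j\ne\ell'_j$ according to the
pair $(\ell_j,\ell'_j)$. In a group of size $k$, choose one of the
numbers $\lfloor k/2\rfloor$, $\lceil k/2\rceil$ by a fair coin, and
then a uniformly random subset of that size. Let $W$ follow $\ell'$ on
these subsets, and $\ell$ on all other positions not set aside.

Let $Y_l$ be the number of values $l$ placed so far. Then
$\Expec Y_l=\bar\alpha_l-n_0/2$. At most $2d$ groups involve $l$, so
$|Y_l-\Expec Y_l|\le d$. Hence the integer $S_l=V_l-Y_l$ has mean
$n_0/2$ and lies in $[0,n_0]$. Put $l$ on a uniformly random set of
$S_l$ of the positions set aside for $l$, and put 0 on the others. The
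pattern $W$ has the required properties.

We may assume that $q(\ell)q(\ell')>0$, and then $q(W)>0$. Since
$\log q$ is a sum over positions,
\[
\tfrac12\bigl(\log q(\ell)+\log q(\ell')\bigr)=\Expec\log q(W)
 \le\log H+\Expec F(V)\log t .
\]
Finally, $\Expec F(V)=F(\bar\alpha)$.
\end{proof}

Inside one cell we shall have to deal with a bounded number of classes,
and these can be made symmetric by discarding variables. Consider tuples
$S=(S_1,\dots,S_d)$ of subsets of $\{1,\dots,N\}$, and write
$|S|=(|S_1|,\dots,|S_d|)$. We use the product Ramsey theorem
\citep[section~5.1]{GRS}: given $\alpha$, $n$ and a number of colors,
there is an $N$ such that every coloring of the tuples with $|S|=\alpha$
is constant on the tuples with $S_l\subset H_l$, for some $n$-element
sets $H_1,\dots,H_d$.

\begin{lemma}
\label{lm:Ramsey}
For $n\ge1$ and $B,\eta>0$ there is an $N$ with the following property.
Let $P\subset\{0,\dots,n\}^d$ and $k\le(n+1)^d$. Let the functions
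\[
q_i(S)=w_i\prod_{l=1}^d\prod_{j\in S_l}y_{ilj},\qquad i=1,\dots,k,
\]
have positive parameters and be at most $B$ whenever $|S|\in P$. Then
there are $y_1,\dots,y_k\in(0,\infty)^d$ such that, for each
$\alpha\in P$, some tuple with $|S|=\alpha$ satisfies
$|q_i(S)-w_iy_i^\alpha|\le\eta$ for all $i$.
\end{lemma}

\begin{proof}
Divide $[0,B]$ into finitely many intervals of length at most $\eta$.
Color a tuple by the list of intervals that contain
$q_1(S),\dots,q_k(S)$. Applying the product Ramsey theorem successively
to the elements of $P$, we obtain $n$-element sets $H_l$ within which
the color depends only on $|S|\in P$. Let the $l$th coordinate of $y_i$
be the geometric mean of the $y_{ilj}$, $j\in H_l$. Then $w_iy_i^\alpha$
is the geometric mean of $q_i(S)$ over the tuples with $S_l\subset H_l$
and $|S|=\alpha$. It therefore lies in the same interval as all of these
numbers.
\end{proof}

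\begin{lemma}
\label{lm:Gluing}
Along every growing sequence of designs,
\begin{equation}
\label{eq:Gluing}
\liminf\frac{c(\mcD)}{|\mcN|}\ \ge\
\frac1{|\det T|}\sum_{C\subset T(0,1)^d}\rho(C\cap\mbZ^d).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Constants.} Write $P_C=C\cap\mbZ^d$ and consider only cells with
$P_C\ne\emptyset$. Let $o_C$ be the coordinatewise minimum of $P_C$. By
the definition of $\rho$, there are a moment function $M_C$ and an
$\varepsilon>0$ such that
\begin{equation}
\label{eq:Hard}
\max_{P_C}|M'-M_C|>\varepsilon
\quad\text{for all moment functions $M'$ of length below $\rho(P_C)$.}
\end{equation}
Choose $M_C$ for the cells in $T(0,1)^d$ and extend the choice by
translation. We can then use the same $\varepsilon$ for all cells, the
same bound $B$ for $M_C$ on $P_C$, and the same $n\ge1$ with
$P_C\subset o_C+\{0,\dots,n\}^d$. Let $N$ be given by
lemma~\ref{lm:Ramsey} for $n$, the bound $B+\varepsilon$, and
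$\eta=\varepsilon/(2(n+1)^d)$. None of these numbers depends on the
design.

Put $h=\lceil\log_2|\mcN|\rceil$ and $R=d(hn_0+N)$, so that
$R=O(\log J)$. Let $\mcC$ be the set of cells $C$ such that each point
of $P_C$ is a count vector for which, in every block, each value of that
block (0 included) occurs at least $R$ times. The count vectors are the
integer points of a product of simplices of volume $(1+o(1))|\mcN|$. Our
condition reduces the size $J_b$ of each simplex by $O(\log J)=o(J_b)$.
Hence every translation class of cells under consideration has
$(1+o(1))|\mcN|/|\det T|$ members in $\mcC$. It remains to prove, for a
fixed design, that
\begin{equation}
\label{eq:Sum}
c(\mcD)\ge\sum_{C\in\mcC}\rho(P_C).
\end{equation}

\emph{The table.} For $t>1$ put
\[
M(\alpha)=\sum_{C\in\mcC}t^{\phi_C(\alpha)}M_C(\alpha),
\qquad p_\ell=M(\alpha(\ell)).
\]
Here $M$ is a moment function, so $p$ is a multiple of a distribution of
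the design. By lemma~\ref{lm:Convex}(a), there is an $H$ independent of
$t$ such that $M\le Ht^F$ on $\mcN$. Also, $t^{-F}M\to M_C$ on $P_C$ as
$t\to\infty$.

\emph{Test patterns.} Give the cells of $\mcC$ distinct binary labels of
length $h$. For each value $l\ge1$ and each of the $h$ digits, reserve
$2n_0$ variables in the block of $l$. Fill them with $n_0$ zeros
followed by $n_0$ values $l$ if the digit is 0, and in the opposite
order if it is 1. For each $l$, reserve $N$ further variables of its
block, and call them \emph{free}.

For $C\in\mcC$, write its label in the first reserved part and put zeros
on the free variables. Fill in the remaining variables so that the count
vector is $o_C$; the choice of $R$ makes this possible. Now allow each
free variable to change from 0 to its value $l$. Let $\mcW_C$ be the set
of resulting patterns whose count vectors lie in $P_C$. Because the
labels differ, a pattern of $\mcW_C$ and a pattern of $\mcW_{C'}$ are
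crossed whenever $C\ne C'$.

\emph{No class serves two cells.} Write $p=q_1+\dots+q_r$ with
$r=\cl(p)\le|\mcN|$, and put $\delta=\varepsilon/(4|\mcN|)$. Call $q_i$
\emph{active} for $C$ if $q_i(\ell)\ge\delta t^{F(\alpha(\ell))}$ for
some $\ell\in\mcW_C$. Suppose that a class is active for two cells $C$
and $C'$. Since it is bounded by $p$, lemma~\ref{lm:Hybrid} gives
\[
\delta\,t^{(F(a)+F(a'))/2}\le H\,t^{F((a+a')/2)}
\]
for some $a\in P_C$ and $a'\in P_{C'}$. There are finitely many such
pairs, so lemma~\ref{lm:Convex}(b) rules this out for all $t$ above a
threshold that does not depend on the classes. Fix such a $t$, large
enough that also $|t^{-F}M-M_C|<\varepsilon/4$ on $P_C$ for every
$C\in\mcC$.

\emph{Each cell has enough active classes.} Suppose that only
$k<\rho(P_C)$ classes are active for $C$. Divide them by
$t^{\phi_C(\alpha(\ell))}$ and regard them as functions of the free
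variables. They are still products. On $\mcW_C$ their sum differs from
$M_C(\alpha(\ell))$ by less than $\varepsilon/2$, because the inactive
classes contribute at most $r\delta\le\varepsilon/4$. After a small
perturbation, all their factors are positive and this inequality still
holds. In particular, each is at most $B+\varepsilon$ on $\mcW_C$.

Apply lemma~\ref{lm:Ramsey} with $P=P_C-o_C$. It yields a moment
function $\sum_{i\le k}w_iy_i^{\alpha-o_C}$ within
$\varepsilon/2+k\eta\le\varepsilon$ of $M_C$ on $P_C$, contrary to
(\ref{eq:Hard}). So at least $\rho(P_C)$ classes are active for $C$, and
(\ref{eq:Sum}) follows.
\end{proof}

Any design can itself be planted in the cells. Given a design $\mcD$,
put $n_b=J_b+d_b+1$ and
\[
v(\mcD)=\prod_b\frac{n_b^{d_b}}{d_b!}\ \ge\ |\mcN| .
\]
Let $T$ be diagonal, with entry $n_b$ at the coordinates in $I_b$, and
let $E$ consist of the pairs contained in one of the sets
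$\{0\}\cup I_b$. There are $\prod_bd_b!$ cells in $T(0,1)^d$, one for
each way of ordering the coordinates within the blocks. The integer
points of such a cell are described by
$0<\alpha_{l_1}<\dots<\alpha_{l_{d_b}}<n_b$ in each block. The $d_b+1$
gaps in this chain, each decreased by 1, are arbitrary nonnegative
integers with sum $J_b$. Thus the integer points of the cell form an
affine copy of $\mcN$, and by (\ref{eq:Rho}) the right-hand side of
(\ref{eq:Gluing}) is $c_Q(\mcD)/v(\mcD)$. Define
\begin{equation}
\label{eq:Gamma}
\gamma_K=\sup_{\mcD}\frac{c_Q(\mcD)}{v(\mcD)}\ \le\ 1,
\end{equation}
the supremum being over all designs of dimension $K$. Along any growing
sequence we have $v(\mcD)/|\mcN|\to1$, and therefore
\[
\gamma_K\le\liminf\frac{c(\mcD)}{|\mcN|}
 \le\limsup\frac{c_Q(\mcD)}{|\mcN|}\le\gamma_K .
\]
This proves our first main result.

\begin{theorem}
\label{th:Limit}
Along every growing sequence of designs of dimension $K$, both
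$c(\mcD)/|\mcN|$ and $c_Q(\mcD)/|\mcN|$ converge to $\gamma_K$.
\end{theorem}


\section{Size of the constant}
\label{sec:Constant}

Theorem~\ref{th:Line} shows that $\gamma_2=\frac12$. For $K\ge3$ we
apply lemma~\ref{lm:Gluing} again, this time with cells so small that
most integer points have a cell of their own. The construction rests on
the familiar fact that the relative order of the points in an orbit of
the doubling map reveals binary digits \citep[cf.][]{Elizalde}. Braces
denote fractional parts.

\begin{lemma}
\label{lm:Doubling}
Suppose that either $d$ is prime and $m=2^d-1$, or $d\ge4$ and $m$ is a
prime with $2^{d-2}<m<2^{d-1}-1$. Then for each $k=1,\dots,m-1$ the
numbers $x_i=\{2^{i-1}k/m\}$, $i=1,\dots,d$, are nonzero and distinct,
and their relative order determines $k$.
\end{lemma}

\begin{proof}
The numbers are nonzero because $m$ is odd. We have $x_{i+1}>x_i$
exactly when $x_i<\frac12$, that is, when the $i$th binary digit of
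$k/m$ is 0.

In the first case, the binary expansion of $k/m$ repeats a nonconstant
word of prime length $d$. The rotations of this word are distinct, and
hence so are the $x_i$. Since $x_{d+1}=x_1$, their order determines all
$d$ digits.

In the second case, an equality $x_i=x_l$ with $i<l$ would make $m$
divide $2^{l-i}-1$. That number is less than $2m$, and it is different
from $m$ by the bounds on $m$. So the $x_i$ are distinct. Their order
determines $d-1$ digits of $k/m$, which is enough because
$2^{1-d}<1/m$.
\end{proof}

A prime of the second kind exists for every $d\ge4$, by Bertrand's
postulate: for $n>3$ there is a prime strictly between $n$ and $2n-2$.
So for every $d\ge2$ the lemma applies with some $m>2^{d-2}$. Write
$m=\sum_{i=1}^dm_i2^{i-1}$ in binary, and define
\[
Tz=\Bigl(2z_1-z_2,\ \dots,\ 2z_{d-1}-z_d,\ \sum_{i=1}^dm_iz_i\Bigr).
\]
The first $d-1$ of these forms, together with $z_1$, are related to
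$z_1,\dots,z_d$ by a unimodular substitution. The last form is $mz_1$
plus an integer combination of the first $d-1$. Hence $|\det T|=m$, and
$Tz$ is an integer vector exactly when
\[
z\equiv\frac km\,(1,2,\dots,2^{d-1})\pmod{\mbZ^d}
\]
for some integer $k$.

Let $E$ consist of all pairs. The cells in $T(0,1)^d$ then correspond to
the $d!$ orderings of $z_1,\dots,z_d$. By lemma~\ref{lm:Doubling},
$m-1$ of them contain an integer point. Lemma~\ref{lm:Gluing} and
theorem~\ref{th:Limit} now give
\begin{equation}
\label{eq:Lower}
\gamma_K\ge1-\frac1m .
\end{equation}

At least for $K=3$, the constant really is smaller than 1. We adapt the
argument of \citet{RS} from the plane to the quadrant. It uses
Petrovsky's inequality in the following form \citep{CLR}: a nonnegative
ternary form of degree $2k$ with finitely many real projective zeros has
at most $\frac32k(k-1)+1$ of them.

\begin{lemma}
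\label{lm:Petrovsky}
For the design with one block and $K=3$,
$c_Q(\mcD)\le\frac38J(J+1)+2J+3$.
\end{lemma}

\begin{proof}
Consider the cone of moment vectors, up to degree $J$, of finitely
supported measures on $[0,\infty)^2$. Atoms on the axes are limits of
atoms in the open quadrant, and the interior of the cone is dense in it.
By (\ref{eq:Rho}), it is enough to represent every interior point $M$
with the stated number of atoms.

Let $f(M)$ be the infimum of $\int(y_1^{J+1}+y_2^{J+1})\,d\nu$ over all
measures $\nu$ on $[0,\infty)^2$ with moments $M$. It is attained,
because along a minimizing sequence the measures are tight and the
monomials of degree at most $J$ are uniformly integrable. The function
$f$ is finite, convex and positively homogeneous on the cone. So some
linear minorant of $f$ agrees with it at the interior point $M$. This
minorant is the integral of a polynomial $g$ of degree at most $J$. It
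follows that $G=y_1^{J+1}+y_2^{J+1}-g$ is nonnegative on the quadrant
and vanishes on the support of the minimizing measure.

The polynomial $G(u_1^2,u_2^2)$ is nonnegative on $\mbR^2$. Its leading
form $u_1^{2J+2}+u_2^{2J+2}$ is square-free, so the polynomial is
square-free too. Its real zeros are singular points of a reduced curve,
and none lies at infinity. They are thus finite in number, and there are
at most $\frac32J(J+1)+1$ of them. Each zero of $G$ in the open quadrant
accounts for four, and $G$ has at most $2(J+1)$ zeros on the axes.
\end{proof}

The distribution generated by a GoM model depends only on the moments of
degree $J$ of the $K$ barycentric coordinates. The design with one block
records exactly these moments. So its number $c_Q(\mcD)$ bounds
$\cl_Q(p)$ for every GoM model with the same $J$ and $K$. Together with
(\ref{eq:Upper}), (\ref{eq:Lower}), theorem~\ref{th:Limit} and
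lemma~\ref{lm:Petrovsky}, this gives our second main result.

\begin{theorem}
\label{th:Main}
Fix $K\ge3$ and let $J\to\infty$. The maximum of $\cl(p)$ over all
$K$-dimensional LLS models of $J$ variables lies between
$(\gamma_K-o(1))D(J,K)$ and $D(J,K)$. Over GoM models, the maxima of
$\cl(p)$ and of $\cl_Q(p)$ are both $(\gamma_K+o(1))D(J,K)$. The lower
bounds hold already for $L_j=K$. The constant satisfies
\[
\gamma_K>1-2^{3-K},\qquad
\gamma_K\ge1-\frac1{2^{K-1}-1}\ \text{ if $K-1$ is prime},\qquad
\gamma_3\le\frac34 .
\]
\end{theorem}

\begin{corollary}
\label{cr:Cube}
Fix $d\ge2$, and let $m$ be as in lemma~\ref{lm:Doubling}. There are
measures on $[0,1]^d$ whose moments of total degree at most $J$ cannot
be matched by a measure on $[0,\infty)^d$ with fewer than
$(1-\frac1m-o(1))\binom{J+d}{d}$ atoms.
\end{corollary}

\begin{proof}
Take a moment function that attains $\rho(\mcN)$ for the design with one
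block. A dilation moves its finitely many atoms into the unit cube and
does not change the number of atoms needed.
\end{proof}

Since $1/m<d\,2^{-d}$ for every $d\ge2$, this improves the constant
$1-d\,2^{-d}$ of \citet{dDK} for the cube.

\begin{remark}
The mixing distributions constructed above are finitely supported, but
this is not essential. The set $\{\cl\le r\}$ is closed, so every mixing
distribution close enough to ours in the weak topology needs at least as
many classes. Some of these have smooth positive densities.
\end{remark}


\section{Examples}
\label{sec:Examples}

Two of the simulations of \citet{KAMT} use $J=1000$ binary variables and
a continuous mixing distribution on a line. It is suggested there that
an LCM may need about 1000 classes in these cases. By
theorem~\ref{th:Line} the number is exactly 501, provided that no
variable is constant along the line.

With the same $J$ and $K=3$, the matrix rank bound cannot exceed
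$125{,}751$. Theorem~\ref{th:Half} gives a model of ternary variables
that needs at least $249{,}251$ classes, while $D(J,K)=501{,}501$.

For $K=4$ and $m=7$, the points of lemma~\ref{lm:Doubling} are $\frac17$
times
\[
(1,2,4),\ (2,4,1),\ (3,6,5),\ (4,1,2),\ (5,3,6),\ (6,5,3).
\]
Each of the six orderings occurs once, so every cell contains exactly
one integer point.

The following table compares the asymptotic lower bounds, as fractions
of $D(J,K)$.

\begin{center}
\begin{tabular}{lccccc}
\hline
$K$ & 3 & 4 & 5 & 6 & 8\\
\hline
Matrix rank, unrestricted classes
  & $1/4$ & $1/8$ & $1/16$ & $1/32$ & $1/128$\\
di Dio and Kummer, moment problem
  & $1/2$ & $5/8$ & $3/4$ & $27/32$ & $121/128$\\
Inequality (\ref{eq:Lower}), unrestricted classes
  & $2/3$ & $6/7$ & $4/5$ & $30/31$ & $126/127$\\
\hline
\end{tabular}
\end{center}


\section{Discussion}
\label{sec:Discussion}

A class in $Q$ has $K$ free parameters, so a count of parameters
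suggests that about $D(J,K)/K$ classes should reproduce an LLS model. On
a line this is correct. In higher dimensions the worst case moves in the
opposite direction: almost every independent moment may need a class of
its own. A class outside $Q$ has a number of parameters proportional to
$J$, yet by theorem~\ref{th:Limit} this freedom does not affect the
leading term for any growing sequence of designs.

These statements concern exact reproduction of the table. Our examples
have extremely unequal probabilities, and they give no lower bound for
the number of classes that would fit a sample of realistic size.

We have not determined $\gamma_K$ for any $K\ge3$. For $K=3$, our
constants $\frac23$ and $\frac34$ are the same as those that bound the
largest finite number of real zeros of a nonnegative polynomial in the
plane \citep{BDIM}. In that dimension the new point is the passage to
unrestricted classes. For $K\ge4$ we do not know whether $\gamma_K<1$.
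By (\ref{eq:Gamma}), one sufficiently difficult moment problem of any
fixed size would be enough to raise the lower bound.

Two further questions remain. For general LLS models the polytope
$Q\cap\mbS^L$ may have many vertices, and we do not know whether this
can raise the fraction above $\gamma_K$. For binary variables,
theorem~\ref{th:Limit} gives the answer $(\gamma_K+o(1))(J/d)^d$ when
the variables form $d$ equal blocks, but the worst case over all
supporting subspaces is open for $K\ge3$.


\end{document}
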